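# METRIC TREES FOR BREGMAN DIVERGENCES AND THE ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** One reason for turning a Bregman divergence into a metric is the hope that data can then be organized in trees and searched in logarithmic time. We study this in a fixed dimension $d$, assuming nothing about the convex generator beyond the metric property. For every $j$ and all large $N$, the distances among any $N$ points are approximated within a factor $O(d^6 4^j)$ by $\log^{(j)}N$ trees, where $\log^{(j)}$ is the $j$-fold logarithm. Given an oracle for slicing convex hulls of balls, constant-factor near neighbor queries of a fixed radius take $O(\log N)$ time and almost linear space. The iterated logarithm cannot be replaced by a constant number of trees. We construct a real analytic convex function on the positive orthant of $\mathbb R^4$ whose min-max divergence is the square of a metric, and for which distortion $c$ requires $\log^{(O(c^2))}N$ trees on some $N$-point sets. This metric has infinite asymptotic dimension.

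**Key words.** Bregman divergence, min-max metric, tree cover, near neighbor, asymptotic dimension, Burling graph

## 1. Introduction

A Bregman divergence can be made symmetric by averaging or by a min-max procedure. Chen, Chen and Rao [11, 12] found, for both procedures, the convex functions of one variable for which the square root of the result is a metric. Metrics of this kind are now known in many other settings. They arise from the Jensen-Shannon divergence [14], the capacity of a channel with two inputs [12, 3], the S-divergence of positive definite matrices [24], and the quantum Jensen-Shannon divergence [25].

The motivation given in [12] is algorithmic: a metric should allow $N$ objects to be arranged in a tree and searched at a cost of about $\log N$. The triangle inequality alone does not give this. For instance, approximating all distances of an arbitrary $N$-point metric within a factor $c$ takes $N^{\Theta(1/c)}$ trees in the worst case [6, 21].

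Better guarantees have been obtained from additional hypotheses. Euclidean spaces and doubling spaces are covered by a bounded number of trees [4, 6, 15] and can be searched in logarithmic time [17, 5]. Spaces of finite Nagata dimension are also described by boundedly many trees [19]. For Bregman divergences, the search structures of [2] assume separability and a bounded defect in the triangle inequality, and those of [1] assume growth conditions on derivatives. These search structures achieve a factor $1+\varepsilon$, but their hypotheses do not cover all Bregman metrics.

In this paper we ask what follows from the metric property and convexity alone. We prove three statements.

- For every Bregman metric on a convex subset of $\mathbb R^d$, every $j\ge1$ and all $N\ge N_0(d,j)$, any $N$ points are covered by $\log^{(j)}N$ trees with distortion $3000\,d^6 4^j$ (Theorem 4.4). No constant depends on the generator.
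- In the same setting, near neighbor queries of a fixed radius can be answered within a factor $18\,d^3 2^j$ in time $O(\log N)$ and space $O(N\log^{(j)}N)$ (Theorem 4.3). A query makes a bounded number of calls to a geometric oracle that does not involve the data.
- There is a single min-max Bregman metric in dimension four in which, for every $c\geq 1$ and all large $N$, some $N$ points need at least $\log^{(O(c^2))}N$ trees for distortion $c$ (Theorem 5.4).

Thus, for $d\ge4$ and each sufficiently large fixed distortion, the worst-case number of trees lies between two iterated logarithms. The numbers of iterations in the two bounds do not match. The lower bound concerns tree covers, not arbitrary search structures. The first two statements hold for every metric whose balls are star-shaped about their centers.

Several ingredients come from other subjects. The recursion in Section 3 adapts the one used for the interior point problem in differential privacy [8, 9], which is related to deterministic coin tossing [13]. Choosing a point of a convex set one coordinate at a time appears in [7]. The passage from colorings to trees is standard [19, 15]. The lower bound uses Burling's graphs [10], presented with probes as in [23], and the classical argument for coloring directed paths [18, 20]. Pach and Tardos [22] proved a related result on coloring rectangles, whereas we need to color sets of rectangles. The link with Bregman divergences is the function $1/x$, an equality case of the scalar criterion in [12].

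Section 2 contains the definitions and two basic lemmas. Section 3 solves a rounding problem for numbers, and Section 4 applies it to vectors. Section 5 gives the four-dimensional example. One computation is deferred to the appendix.

## 2. Preliminaries and problem formulation

We use the following notation.

- $\Omega$ is a convex subset of $\mathbb R^d$, and $[n]=\{1,\dots,n\}$.
- $\log$ has base 2. The $j$-fold iterates of $\log$ and of $x\mapsto2^x$ are $\log^{(j)}$ and $\exp_2^{(j)}$.
- $\log^*N$ is the least $j$ with $\log^{(j)}N\le1$.
- $U(x,R)=\{y\in\Omega:\rho(x,y)\le R\}$ is the ball of a metric $\rho$.

**Definition 2.1.** For a convex function $F:\Omega\to\mathbb R$ and $0\le p\le1$, let
$$J_p(x,y)=pF(x)+(1-p)F(y)-F(px+(1-p)y).$$
The *averaged divergence* is $J_F=J_{1/2}$, and the *min-max divergence* is $M_F=\max_pJ_p$. A *Bregman metric* is a metric on $\Omega$ of the form $\varphi(J_F)$ or $\varphi(M_F)$, with $\varphi$ nondecreasing.

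As explained in [12], $M_F(x,y)$ is the radius of the smallest Bregman ball containing $x$ and $y$. We use only the formula above, which requires no differentiability.

**Definition 2.2.** A metric $\rho$ on $\Omega$ is *star-shaped* if $\rho(x,w)\le\rho(x,y)$ whenever $w$ lies on the segment $[x,y]$.

**Lemma 2.3.** *Every Bregman metric is star-shaped. Every star-shaped metric satisfies*
$$\operatorname{conv}U(x,R)\subset U(x,\kappa R),\qquad \kappa=3^{\lceil\log(d+1)\rceil}\le3d^2. \tag{2.1}$$

*Proof.* If $w\in[x,y]$, the chord of $F$ over $[x,w]$ lies below the chord over $[x,y]$. Hence $M_F(x,w)\le M_F(x,y)$.

For $J_F$, put $g(t)=F(x+t(y-x))$. If $0\le s<t\le1$, the slope of $g$ over $[s,t]$ is at least its slope over $[s/2,t/2]$. Thus $g(t)/2-g(t/2)$ is nondecreasing, which gives $J_F(x,w)\le J_F(x,y)$.

Now let $\rho$ be star-shaped, $y,z\in U(x,R)$ and $w\in[y,z]$. Then
$$\rho(x,w)\le\rho(x,y)+\rho(y,z)\le3R.$$
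By induction, convex combinations of $2^i$ points of $U(x,R)$ lie in $U(x,3^iR)$. Carathéodory's theorem gives (2.1). ∎

### 2.1. Examples

The metrics listed in the introduction are Bregman metrics. Other star-shaped metrics include all metrics with convex balls and all metrics that are additive along segments.

We will need one more family. The next lemma contains the reciprocal case of the conjecture on vectors made in [12]. It is proved in the appendix.

**Lemma 2.4.** *Let $F=\sum_w1/\ell_w$ be a finite or pointwise convergent sum, where each $\ell_w$ is affine and positive on $\Omega$. Then $\sqrt{M_F}$ satisfies the triangle inequality. Moreover, for $0<p<1$,*
$$J_p(x,y)=\sum_w\frac{(a_w-b_w)^2}{a_w/p+b_w/(1-p)},\qquad a_w=\frac1{\ell_w(x)},\quad b_w=\frac1{\ell_w(y)}. \tag{2.2}$$

### 2.2. Tree covers

**Definition 2.5.** Let $P\subset\Omega$ be finite. A *tree cover* of $P$ with distortion $c$ is a family of weighted trees, each containing $P$ among its vertices, whose path metrics $\rho_a$ satisfy
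$$\rho(x,y)\le\min_a\rho_a(x,y)\le c\,\rho(x,y)\qquad(x,y\in P).$$
The least number of trees in such a family is denoted by $\tau(P,c)$.

An *$r$-chain* is a finite sequence of points in which consecutive points are at distance at most $r$. A metric space has *finite asymptotic dimension* if there is a $k$ with the following property: for every $r$, the space has a $k$-coloring whose monochromatic $r$-chains have uniformly bounded diameter. Doubling spaces, and more generally spaces of finite Nagata dimension, have this property [19].

## 3. Rounding in the case of numbers

Nearby points have interleaved families of balls. After projection to a line, these become interleaved families of intervals. We want to select a number from such a family so that a neighbor can recover it from a short hint.

**Definition 3.1.** A *nest* of length $m$ in $[n]$ is a sequence $I=(I_0\subset I_1\subset\dots\subset I_m)$ of nonempty integer intervals in $[n]$. Two nests $I,I'$ are *adjacent* if
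$$I_i\subset I'_{i+1}\quad\text{and}\quad I'_i\subset I_{i+1}\qquad(0\le i<m).$$
Every nest is adjacent to itself.

For a positive integer $n$, put $n_0=n$ and $n_{j+1}=\lfloor\log n_j\rfloor+1$. This sequence is nonincreasing. Since $\log(y+2)+1\le\log y+2$ for $y\ge2$, induction gives
$$n_j\le\log^{(j)}n+2\qquad\text{if }j\ge1\text{ and }\log^{(j-1)}n\ge2. \tag{3.1}$$

**Lemma 3.2.** *Let $j\ge0$ and $m=2^j-1$. Each nest $I$ of length $m$ in $[n]$ can be given a number $\sigma(I)\in I_m$ and a color $\gamma(I)$, from a set of $3^jn_j$ colors, such that for some function $\Phi$,*
$$\sigma(I)=\Phi(\gamma(I),I')\quad\text{for every nest }I'\text{ adjacent to }I. \tag{3.2}$$
*In particular, adjacent nests of the same color receive the same number.*

*Proof.* For $j=0$, take $\sigma(I)=\gamma(I)=\min I_0$ and $\Phi(\gamma,I')=\gamma$.

Assume the statement for $j$ and all $n$. Let $I$ be a nest of length $2m+1=2^{j+1}-1$ in $[n]$. Let $h_i$ be the least positive integer $h$ such that $I_i$ contains no multiple of $2^h$. Then
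$$1\le h_0\le\dots\le h_{2m+1}\le n_1.$$
Define a nest $\widetilde I$ of length $m$ in $[n_1]$ by
$$\widetilde I_i=[h_{m+1-i},\,h_{m+1+i}]\cap\mathbb Z\qquad(0\le i\le m).$$
If $I'$ is adjacent to $I$, then $h_i\le h'_{i+1}$ and $h'_i\le h_{i+1}$. Therefore $\widetilde{I'}$ is adjacent to $\widetilde I$.

By induction, $\widetilde I$ receives one of $3^jn_{j+1}$ colors and a number $H$ with $h_1\le H\le h_{2m+1}$. The first inequality shows that
$$I_1\subset\bigl(a2^H,(a+1)2^H\bigr)$$
for a unique integer $a$. The second shows that $I_{2m+1}$ contains a multiple of $2^{H-1}$. Being an interval that contains $I_1$, it therefore contains
$$a2^H+b\,2^{H-1}\qquad\text{for some }b\in\{0,1,2\}.$$
Choose the least such $b$. Let $\sigma(I)$ be the corresponding number, and let $\gamma(I)=(\gamma(\widetilde I),b)$.

Suppose that $\gamma(I)$ and an adjacent nest $I'$ are given. The induction hypothesis recovers $H$ from $\gamma(\widetilde I)$ and $\widetilde{I'}$. Since $I'_0\subset I_1$, we have $a=\lfloor2^{-H}\min I'_0\rfloor$. Finally, $b$ is part of the color. This defines $\Phi$ and proves (3.2).

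If $I,I'$ are adjacent and both have color $\gamma$, then $\sigma(I)=\Phi(\gamma,I')=\sigma(I')$. ∎

For fixed $j$, this proof computes $\sigma$, $\gamma$ and $\Phi$ from the endpoints of the intervals in $O(\log n)$ arithmetic operations.

## 4. Generalization to vector spaces: near neighbors and trees

Throughout this section, $\rho$ is a star-shaped metric on $\Omega\subset\mathbb R^d$, and $P\subset\Omega$ has $N$ points.

### 4.1. Rounding one coordinate at a time

**Notation 4.1.** Fix $r>0$ and $j\ge0$. We use Lemma 3.2 with $n=N$, and put
$$k=3^jN_j,\qquad A_i=i(2^j+1),\qquad K_x(a)=\operatorname{conv}U(x,ar).$$
A *prefix* of length $i$ is a vector $t\in\mathbb R^i$, where $0\le i\le d$. A point $x$ *reaches $t$ at radius $a$* if $K_x(a)$ contains a point whose first $i$ coordinates are $t$. For $i<d$, let
$$E_x(t,a)=\{s\in\mathbb R:\ x\text{ reaches }(t,s)\text{ at radius }a\}.$$
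By convexity this is an interval, possibly empty. The triangle inequality gives
$$\rho(x,y)\le r\quad\Longrightarrow\quad K_x(a)\subset K_y(a+1). \tag{4.1}$$

*The search tree.* We attach a list $P_t\subset P$ to each prefix. If $t$ has length $i$, every member of $P_t$ will reach $t$ at radius $A_i+1$. The empty prefix has list $P$.

Suppose that $t$ has length $i<d$ and $P_t$ is nonempty. For each $p\in P_t$, choose one number from $E_p(t,A_i+1)$. Call these numbers the *keys* of $t$, and rank the distinct keys in increasing order. For any $x\in\Omega$, put
$$I^t_h(x)=\{\text{ranks of the keys in }E_x(t,A_i+2+h)\},\qquad0\le h\le2^j-1.$$
If $I^t_0(x)$ is nonempty, these sets form a nest $I^t(x)$ in $[N]$. This is the case for each $x\in P_t$. By (4.1), the nests of two points at distance at most $r$ are adjacent whenever both are defined.

For a key $s$, put $p\in P_t$ into $P_{(t,s)}$ if both of the following hold:

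1. The rank of $s$ equals $\Phi(\gamma,I^t(p))$ for some color $\gamma$.
2. The point $p$ reaches $(t,s)$ at radius $A_{i+1}+1$.

All other lists are empty. Each point of $P$ belongs to at most $k^i$ lists with prefixes of length $i$.

*The descent of a point.* A point $x\in\Omega$ starts at the empty prefix. At a prefix $t$ of length less than $d$, it fails if $P_t$ or $I_0^t(x)$ is empty. Otherwise it records the color $\gamma(I^t(x))$ and appends to $t$ the key of rank $\sigma(I^t(x))$. The descent *succeeds* if it arrives at a prefix $z(x)\in\mathbb R^d$ whose list is nonempty.

**Lemma 4.2.**

1. *If $\rho(x,p)\le r$ for some $p\in P$, the descent of $x$ succeeds.*
2. *If the descent of $x$ succeeds, then $z(x)\in\Omega$ and*
$$\rho(x,z(x))\le\kappa A_dr,\qquad\rho(p,z(x))\le\kappa(A_d+1)r\quad(p\in P_{z(x)}).$$
3. *If $\rho(x,y)\le r$, and both descents succeed and record the same $d$ colors, then $z(x)=z(y)$.*

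*Proof.* The key selected at a prefix $t$ of length $i$ lies in $E_x(t,A_i+2^j+1)=E_x(t,A_{i+1})$. Hence after $i$ steps, $x$ reaches its current prefix at radius $A_i$. For $i=d$ this says that $z(x)\in K_x(A_d)$. Also $z(x)\in K_p(A_d+1)$ for $p\in P_{z(x)}$. Statement 2 now follows from (2.1).

For statement 1, we show that $p$ belongs to every list along the descent. Suppose that $x$ is at $t$, of length $i<d$, and that $p\in P_t$. By (4.1), the key chosen for $p$ lies in $E_x(t,A_i+2)$. So $I^t(x)$ is defined, and it is adjacent to $I^t(p)$. By (3.2), the key $s$ selected by $x$ has rank $\Phi(\gamma(I^t(x)),I^t(p))$. Since $x$ reaches $(t,s)$ at radius $A_{i+1}$, the point $p$ reaches it at radius $A_{i+1}+1$. Thus $p\in P_{(t,s)}$.

For statement 3, suppose that $x$ and $y$ are at the same prefix. Their nests are adjacent and have the same color, so they select the same key. Induction completes the proof. ∎

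By (3.1), for fixed $d$ and $j\ge1$ there is an $N_0(d,j)$ such that
$$(3^{j+1}N_{j+1})^d\le\log^{(j)}N\qquad\text{for }N\ge N_0(d,j). \tag{4.2}$$

### 4.2. Near neighbors

A *slice oracle* returns the interval $E_x(t,a)$, indicating which endpoints belong to it. It depends only on the metric. When the balls are convex, its task is to optimize one coordinate over a slice of a ball. We count oracle calls, arithmetic operations and comparisons at unit cost.

**Theorem 4.3.** *Let $\rho$ be a star-shaped metric on a convex subset of $\mathbb R^d$, for example any Bregman metric, equipped with a slice oracle. Let $j\ge1$ and $r>0$, and let $P$ have $N\ge N_0(d,j)$ points. There is a deterministic data structure of size $O(N\log^{(j)}N)$ with the following properties.*

1. *If a query $x$ is within distance $r$ of $P$, a point of $P$ is returned.*
2. *Any returned point is within distance $18\,d^3 2^jr$ of $x$.*
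3. *A query takes $O(\log N)$ time, including at most $d\,2^{j+1}$ oracle calls.*

*The construction takes $O(N\log N\log^{(j)}N)$ time. The implied constants depend only on $d$ and $j$.*

*Proof.* Build the search tree with $j+1$ in place of $j$. For each nonempty list, store the sorted keys with pointers to the children. At each leaf, store one member of its list. By (4.2), the lists have total size at most $(d+1)N\log^{(j)}N$. Sorting the keys and trying all colors for each member of each nonleaf list takes the stated time.

A query performs its descent and, if it succeeds, returns the point stored at the leaf. Each of the $d$ steps uses $2^{j+1}$ oracle calls, a bounded number of binary searches, and one evaluation of $\sigma$. Lemma 4.2 gives property 1. It also bounds the distance to the returned point by
$$\kappa\bigl(2d(2^{j+1}+1)+1\bigr)r\le18\,d^3 2^jr.\qquad∎$$

Reductions from nearest neighbor search to fixed-radius search, valid in every metric space with polylogarithmic overhead, are given in [16].

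### 4.3. Tree covers

**Theorem 4.4.** *Let $\rho$ be a star-shaped metric on a convex subset of $\mathbb R^d$, for example any Bregman metric. For every $N$-point set $P$ and every $j\ge0$,*
$$\tau\bigl(P,\,9(\Delta+2)^2\bigr)\le(3^jN_j)^d,\qquad\Delta=2\kappa d(2^j+1). \tag{4.3}$$
*In particular, for $j\ge1$ and $N\ge N_0(d,j)$,*
$$\tau(P,\,3000\,d^6 4^j)\le\log^{(j)}N. \tag{4.4}$$

*Proof.* At any scale $r$, color each point of $P$ by the sequence of colors recorded in its descent. This uses at most $k^d$ colors. By Lemma 4.2, the map $z$ is constant on a monochromatic $r$-chain. Every such chain therefore has diameter at most $2\kappa A_dr=\Delta r$.

Put $\lambda=3(\Delta+2)$, and take such a coloring at each scale $r_i=\lambda^i$, $i\in\mathbb Z$, using the same set of colors. Fix a color $a$. Join distinct points $x,y\in P$ by an edge of *level* $i$ if $\rho(x,y)\le r_i/3$ and one of them has color $a$ at scale $r_i$. Choose such an endpoint and call it the *anchor* of the edge.

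We claim that the components formed by the edges of level at most $i$ have diameter at most $(\Delta+2)r_i$. For sufficiently negative $i$ there are no edges. Assume the claim for $i-1$, so that the earlier components have diameter at most $r_i/3$.

Consider a path with edges of level at most $i$, at least one of which has level $i$. The anchors of successive level-$i$ edges are at distance at most $r_i/3+r_i/3+r_i/3=r_i$. They form a monochromatic $r_i$-chain, of diameter at most $\Delta r_i$. Every vertex of the path is within $2r_i/3$ of an anchor. The claim follows.

For $x\ne y$, let $i$ be the first level at which $x$ and $y$ are connected, and put
$$\rho_a(x,y)=\min\{(\Delta+2)r_i,\ \operatorname{diam}P\}.$$
If they are never connected, put $\rho_a(x,y)=\operatorname{diam}P$. Then $\rho_a$ is an ultrametric on $P$, hence the metric on the leaves of a weighted tree. The claim gives $\rho_a\ge\rho$.

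Given $x\ne y$, take the least $i$ with $\rho(x,y)\le r_i/3$, and let $a$ be the color of $x$ at scale $r_i$. Then $r_i<3\lambda\rho(x,y)$, and
$$\rho_a(x,y)\le(\Delta+2)r_i\le\lambda^2\rho(x,y).$$
This proves (4.3).

For (4.4), apply (4.3) with $j+1$ and use (4.2). In that case $\Delta+2\le18\,d^3 2^j$, and $9\cdot18^2<3000$. ∎

**Remark 4.5.** For $j=\log^*N$ we have $N_j\le3$. Hence, in fixed dimension, the number of trees and the distortion can both be made $2^{O(\log^*N)}$.

## 5. A min-max metric that needs an unbounded number of trees

We first build graphs whose directed paths are recorded by points of the plane. We then express this record by a sum of reciprocals. Below, an *$L$-path* is a directed path with $L$ vertices.

### 5.1. Rectangles and directed paths

**Lemma 5.1.** *For every $m\ge1$ there are a family $V_m$ of at most $2^{2^m}$ closed axis-parallel rectangles and an acyclic directed graph $G_m$ on $V_m$ with the following properties.*

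1. *Every proper coloring of $G_m$ uses at least $m$ colors.*
2. *For each directed path $\pi$, some point $\xi_\pi\in\mathbb R^2$ lies in the interior of every rectangle of $\pi$ and outside all other rectangles of $V_m$.*

*Proof.* The rectangles will lie in the open unit square. We construct them together with pairwise disjoint strips $[a,b]\times[0,1]$, $0<a<b<1$, called *probes*. Each rectangle either misses a given probe or spans its full width. Each probe $S$ has an associated set of vertices $R(S)$.

A path is *seen* in $S$ if, for an open interval of heights, the points of $S$ at those heights lie in exactly the rectangles of the path. We maintain three properties:

(a) Every directed path is seen in some probe.

(b) Every directed path ending in $R(S)$ is seen in $S$.

(c) Every proper coloring uses at least $m$ colors on some $R(S)$.

For $m=1$, take one rectangle spanning one probe $S$, and let $R(S)$ consist of that rectangle.

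To pass from $m$ to $m+1$, place a vertically compressed copy $C$ of the configuration in the lower half of the square. For each probe $S$ of $C$, place a further copy $C_S$ in the upper half of the strip $S$. Here all probes are extended to full height.

For each probe $S'$ of $C_S$, choose two disjoint substrips $S'_0$ and $S'_1$. These substrips are the new probes. Add a rectangle $w$ with the same horizontal range as $S'_1$. Its vertical range lies in $(1/2,1)$ and contains in its interior the vertical ranges of all rectangles of $C_S$. Keep the arcs within all copies, add an arc from each vertex of $R(S')$ to $w$, and put
$$R(S'_0)=R(S)\cup R(S'),\qquad R(S'_1)=R(S)\cup\{w\}.$$
The added vertices are sinks, so the graph remains acyclic.

A path of $C$ seen in $S$ is still seen in both $S'_0$ and $S'_1$, in the lower half. A path of $C_S$ seen in $S'$ is still seen in $S'_0$. The one-vertex path $w$ is seen in $S'_1$ near the top of $w$. Any other path ending at $w$ extends a path of $C_S$ that ends in $R(S')$. The shorter path was seen in $S'$ by (b), so its extension is seen in $S'_1$ at the same heights. These cases prove (a) and (b).

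Given a proper coloring, use (c) to choose first $S$ and then $S'$ so that $R(S)$ and $R(S')$ each carry at least $m$ colors. If the two sets of colors differ, then $R(S'_0)$ carries at least $m+1$ colors. If they agree, the color of $w$ belongs to neither, so $R(S'_1)$ carries at least $m+1$. This proves (c).

The numbers $b_m$ of probes and $v_m$ of rectangles satisfy
$$b_1=v_1=1,\qquad b_{m+1}=2b_m^2,\qquad v_{m+1}=(1+b_m)v_m+b_m^2.$$
Thus $b_m=2^{2^{m-1}-1}$, and induction gives $v_m\le2^{2^m}$. Statements 1 and 2 follow from (c) and (a). ∎

**Lemma 5.2.** *Let the $(L+1)$-paths of $G_m$ be colored with $q$ colors. If $m>\exp_2^{(L)}(qL)$, there is a $(2L+1)$-path all of whose $(L+1)$-subpaths have the same color.*

*Proof.* Say that an $i$-path $\pi'$ *follows* an $i$-path $\pi$ if they are, respectively, the final and the initial part of an $(i+1)$-path. Call a coloring of the $i$-paths *proper* if a path and its follower always receive different colors.

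Suppose the conclusion fails. Then a monochromatic sequence of successive $(L+1)$-paths has at most $L$ members. Add to the color of each such path the number of members of a longest monochromatic sequence ending at it. This gives a proper coloring with at most $qL$ colors.

A proper coloring of the $(i+1)$-paths with $n$ colors gives a proper coloring of the $i$-paths with $2^n$ colors. To see this, assign to an $i$-path the set of colors of its extensions by one final vertex. If $\pi'$ follows $\pi$, the color of their union belongs to the set of $\pi$. It does not belong to the set of $\pi'$, because every extension of $\pi'$ follows that union.

After $L$ such steps we obtain a proper vertex coloring with at most $\exp_2^{(L)}(qL)<m$ colors. This contradicts Lemma 5.1. ∎

### 5.2. The convex function

Choose an increasing sequence $g_m>0$ with
$$\sum_m4|V_m|e^{-g_m}\le\tfrac18. \tag{5.1}$$
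Dilate the $m$-th configuration, including its points $\xi_\pi$, until each of these points is at distance at least $g_m$, in the maximum norm, from the boundary of every rectangle of $V_m$. Then arrange the configurations from left to right. The first starts to the right of abscissa $g_1$, and the $m$-th starts at least $g_m$ beyond the right end of the preceding one.

For a rectangle $w=[s^-,s^+]\times[t^-,t^+]$, define
$$\ell_w(x)=1+e^{-s^+}x_1+e^{s^-}x_2+e^{-t^+}x_3+e^{t^-}x_4 .$$
On $\Omega=(0,\infty)^4$, put
$$F(x)=\sum_{i=1}^4\frac1{4(1+x_i)}+\sum_{m\ge1}\sum_{w\in V_m}\frac1{\ell_w(x)}. \tag{5.2}$$
To a path $\pi$ with $\xi_\pi=(s,t)$, assign the point
$$x_\pi=(e^s,e^{-s},e^t,e^{-t})\in\Omega.$$

**Lemma 5.3.** *The function $F$ is real analytic and strictly convex, and $\rho=\sqrt{M_F}$ is a metric. For $L$-paths $\pi,\pi'$ of $G_m$,*
$$\rho(x_\pi,x_{\pi'})\le2\quad\text{if $\pi'$ follows $\pi$}, \tag{5.3}$$
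$$\rho(x_\pi,x_{\pi'})\ge\tfrac12\sqrt L\quad\text{if $\pi$ and $\pi'$ have no common vertex}. \tag{5.4}$$

*Proof.* For $w\in V_m$ we have $s^-\ge g_m$. On the complex domain where all $\operatorname{Re}x_i>0$, this gives
$$|1/\ell_w(x)|\le e^{-g_m}/\operatorname{Re}x_2.$$
By (5.1), the series converges locally uniformly there, so $F$ is real analytic. All its terms are convex, and the first sum is strictly convex. Thus $M_F$ is symmetric and vanishes only on the diagonal. Lemma 2.4 supplies the triangle inequality.

At $x_\pi$ we have
$$\ell_w(x_\pi)=1+e^{s-s^+}+e^{s^--s}+e^{t-t^+}+e^{t^--t}.$$
Let $w\in V_n$, for any $n$. If $w$ is a vertex of $\pi$, all four exponents are at most $-g_n$. Otherwise one of them is at least $g_n$. Hence (5.1) gives
$$\sum_w\left|\frac1{\ell_w(x_\pi)}-\mathbf 1_{\{w\in\pi\}}\right|\le\frac18. \tag{5.5}$$

Each term of (2.2) is at most $|a_w-b_w|$. If $\pi'$ follows $\pi$, their vertex sets have a symmetric difference of size two. By (5.5), the rectangles contribute at most $2+\frac14$ to each $J_p$. The first four terms of (5.2) contribute at most 1. So $M_F(x_\pi,x_{\pi'})\le4$.

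If the paths are disjoint, then $|a_w-b_w|\ge3/4$ for each of their $2L$ vertices. Since $a_w,b_w\le1$, each of these vertices contributes
$$\frac{(a_w-b_w)^2}{2(a_w+b_w)}\ge\frac9{64}>\frac18$$
to $J_{1/2}$. Thus $M_F(x_\pi,x_{\pi'})\ge L/4$. ∎

**Theorem 5.4.** *Let $F$ be the function (5.2), and let $\rho=\sqrt{M_F}$ on $(0,\infty)^4$.*

1. *For every $c\ge1$ and all sufficiently large $N$, there is an $N$-point set $P$ with*
$$\tau(P,c)\ge\log^{(\lfloor144c^2\rfloor+4)}N.$$
2. *The metric $\rho$ has infinite asymptotic dimension, and hence infinite Nagata dimension.*

*Proof.* We first recall a property of rooted weighted trees, whose edges we regard as intervals. For $s>0$, color each point by the parity of $\lfloor\text{depth}/s\rfloor$. Then every monochromatic $s$-chain has diameter at most $3s$. Indeed, the chain stays in one layer of depths $[as,(a+1)s)$. Consecutive points have a common ancestor of depth at least $as-s/2$. Hence the whole chain descends from one point of depth $\max(0,as-s/2)$, which gives the bound.

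For statement 1, put
$$L=\lfloor144c^2\rfloor+1,\qquad m=\left\lfloor\log\frac{\log N}{L}\right\rfloor.$$
The graph $G_m$ has at most $2^{L2^m}\le N$ paths with $L$ vertices. Let $P$ consist of their points $x_\pi$, together with arbitrary further points to make $N$ in all. Suppose that $P$ has a cover by $k$ trees with distortion $c$, and root each tree.

Consider an $(L+1)$-path with initial and final $L$-paths $\pi$ and $\pi'$. By (5.3), the points $x_\pi$ and $x_{\pi'}$ are at distance at most $2c$ in some tree. Color the $(L+1)$-path by the index of one such tree, together with the parity color of $x_\pi$ in that tree for $s=2c$. This uses at most $2k$ colors.

If $m>\exp_2^{(L)}(2kL)$, Lemma 5.2 gives $L+1$ successive $(L+1)$-paths of one color. Let $\pi_0,\dots,\pi_L$ be their initial $L$-paths. The points $x_{\pi_0},\dots,x_{\pi_L}$ form a monochromatic $2c$-chain in a single tree. Since that tree dominates $\rho$,
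$$\rho(x_{\pi_0},x_{\pi_L})\le6c<\tfrac12\sqrt L.$$
But $\pi_0$ and $\pi_L$ are disjoint, contrary to (5.4). Therefore
$$m\le\exp_2^{(L)}(2kL). \tag{5.6}$$
For large $N$ this gives $k\ge(\log^{(L)}m)/(2L)\ge\log^{(L+3)}N$, as required.

For statement 2, suppose that $\Omega$ has a $k$-coloring whose monochromatic 2-chains have diameter at most $R$. Choose $L>4R^2$ and $m>\exp_2^{(L)}(kL)$. Color each $(L+1)$-path of $G_m$ by the color of $x_\pi$, where $\pi$ is its initial $L$-path. Lemmas 5.2 and 5.3 produce a monochromatic 2-chain of diameter at least $\sqrt L/2>R$, a contradiction. ∎

**Corollary 5.5.** *Let $\tau_d(N,c)$ be the supremum of $\tau(P,c)$ over all Bregman metrics on convex subsets of $\mathbb R^d$ and all $N$-point sets $P$. Fix $d\ge4$ and $c\ge12000\,d^6$. For all sufficiently large $N$,*
$$\log^{(j_1)}N\le\tau_d(N,c)\le\log^{(j_2)}N,$$
*where*
$$j_1=\lfloor144c^2\rfloor+4,\qquad j_2=\left\lfloor\tfrac12\log\frac{c}{3000\,d^6}\right\rfloor.$$

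*Proof.* The upper bound is Theorem 4.4. For the lower bound, add $\sum_{i=5}^d1/x_i$ to (5.2). By Lemma 2.4 this defines a min-max metric on $(0,\infty)^d$. Fixing the extra coordinates gives an isometric copy of the space in Theorem 5.4. ∎

**Remark 5.6.** Inequality (5.6) also gives $\log^*N\le L+\log^*(2kL)+O(1)$. Thus, with a fixed number of trees, the worst-case distortion of $N$-point sets in this metric is $\Omega(\sqrt{\log^*N})$. We have not determined the exact dependence of the number of iterations on $c$, or whether four is the least dimension in which such an example exists.

## Appendix A. Proof of Lemma 2.4

Consider one term $1/\ell$, and denote its values at $x,y,z$ by $a,b,c$. With $q=1-p$, its contribution to $J_p(x,y)$ is
$$pa+qb-\frac{ab}{pb+qa}=\frac{pq(a-b)^2}{pb+qa}=\frac{(a-b)^2}{a/p+b/q}.$$
Summation gives (2.2).

We claim that for $0<s<t<u$,
$$\frac{J_{s/(s+u)}(x,z)}{u-s}\le\frac{J_{s/(s+t)}(x,y)}{t-s}+\frac{J_{t/(t+u)}(y,z)}{u-t}. \tag{A.1}$$
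This inequality is linear in $F$, so it suffices to treat one term. Put
$$\alpha=t^2-s^2,\quad\beta=u^2-t^2,\qquad A=\frac as,\quad B=\frac bt,\quad C=\frac cu.$$
Then (A.1) reads
$$\frac{(a-c)^2}{(\alpha+\beta)(A+C)}\le\frac{(a-b)^2}{\alpha(A+B)}+\frac{(b-c)^2}{\beta(B+C)}.$$
Multiply by $(A+B)(B+C)(A+C)$, and write $Q=AB+BC+CA$. We must show that
$$\frac{(Q+B^2)(a-c)^2}{\alpha+\beta}\le\frac{(Q+C^2)(a-b)^2}{\alpha}+\frac{(Q+A^2)(b-c)^2}{\beta}. \tag{A.2}$$

The terms containing $Q$ satisfy this inequality by Cauchy-Schwarz, since $a-c=(a-b)+(b-c)$. For the other terms, use the identities
$$tB(a-c)=uC(a-b)+sA(b-c),\qquad u^2\alpha+s^2\beta=t^2(\alpha+\beta).$$
A second application of Cauchy-Schwarz gives
$$t^2B^2(a-c)^2\le t^2(\alpha+\beta)\left(\frac{C^2(a-b)^2}{\alpha}+\frac{A^2(b-c)^2}{\beta}\right).$$
This proves (A.2), and hence (A.1).

Now let $0<p<1/2$ and $0<\theta<1$. Take $s=p$, $u=1-p$ and $t=s+\theta(u-s)$ in (A.1). We obtain
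$$J_p(x,z)\le\frac{M_F(x,y)}{\theta}+\frac{M_F(y,z)}{1-\theta}.$$
Taking the infimum over $\theta$ yields
$$J_p(x,z)\le\left(\sqrt{M_F(x,y)}+\sqrt{M_F(y,z)}\right)^2.$$
Interchanging $x$ and $z$ gives the same bound for $1/2<p<1$, and continuity gives it for $p=0,\frac12,1$. Maximizing over $p$ completes the proof. ∎
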